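# Keeping the Regret of Every Bandit Algorithm Takes More Than a Few Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanna, Yang and Fragouli showed that any multi-armed bandit algorithm can be run on rewards compressed to a few bits, at a constant-factor loss in its regret bound. Their reduction rescales the rewards, so the bound that survives is the one for a different vector of means. We determine the cost of keeping the bound at the true means. With $B$ bits per reward over $n$ rounds, the best possible regret factor on Gaussian instances is $n^{D(B)+o(1)}$, where $D(B)=\Theta(4^{-B})$ is the distortion of the best variable-length scalar quantizer. For subgaussian rewards and a fixed number of arms, $\frac12\log\log n+O(1)$ bits are necessary and sufficient for a constant factor. When the horizon is unknown, every finite-rate scheme makes some algorithm with sublinear regret suffer linear regret, and we find the exact threshold at which this begins on Gaussian instances. The lower bounds allow unlimited downlink, shared randomness and arbitrary decoders.

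## I. Introduction

In a distributed multi-armed bandit (MAB), a learner selects arms and memoryless agents report the rewards over a costly uplink. Hanna, Yang and Fragouli [1] proposed to treat the learner's algorithm as a black box and to place a compression layer, QuBan, underneath it. They obtain a regret factor of $1.5$ with $3.4$ bits per reward. They also give a lower bound of $2.2$ bits for quantizers whose error is suitably subgaussian.

Quantization adds noise, so the proof in [1, App. B] divides the decoded rewards by $1.5$ before the algorithm sees them. This restores the noise level, but it also divides the means by $1.5$. A bound that is uniform over all means is unaffected. An algorithm that relies on a known gap, a known baseline or a prediction of the means, however, now runs on an instance it was not designed for. We therefore ask: *how many bits are needed to preserve the guarantee that an arbitrary algorithm has at the true means?*

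We answer this with matching upper and lower bounds.

- With a constant number $B$ of bits, logarithmic regret can become $n^{D(B)-o(1)}$, whichever compression layer is used. On Gaussian instances there is a layer that never loses more than a factor $n^{D(B)+o(1)}$.
- For subgaussian rewards and a fixed number of arms, a regret factor $\rho\in[2,n]$ costs $\frac12\log(\ln n/\ln\rho)+O(1)$ bits. Slightly more than $\frac12\log\log n$ bits give the factor $1+o(1)$.
- For $k$ Gaussian arms and an unknown horizon, all algorithms with regret $O(n^\beta)$ can be kept sublinear if
$$\beta<1-\frac k2\Big(\frac1{\sqrt{1-D(B)}}-1\Big)^2 .$$
This is impossible if the inequality is reversed.

**Related Work.** To our knowledge, no earlier lower bound in this model forces the average number of bits to grow with $n$ or $k$.

*Bandits with limited communication.* One bit suffices for UCB policies with bounded rewards [2]. Later work treats agents with memory [3], noisy channels [4], batched feedback [5] and order-optimal one-bit mean estimation [6]. In particular, [4] recovers the lower bound of [1] up to constants. These works design the learner together with the code, whereas our requirement concerns all algorithms at once.

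*Estimation from quantized samples.* The loss of Fisher information under quantization is well understood [7], [8], and it is the source of $D(B)$ in our results. We need two stronger forms of it, one for rare events and one for individual sample paths. The second is in the spirit of Rissanen's bound for almost every parameter [9], and is proved by reweighting the van Trees argument [10].

*Simulating samples.* Channel simulation makes the quantization error resemble a prescribed noise [11], but the total variance still grows. Our problem is closer to sample amplification [12], from which we borrow the device of drawing fresh Gaussian residuals around a chosen average. Here the samples must be produced causally and from compressed data.

*Fragility.* Fan and Glynn [13] show that optimized bandit algorithms can deteriorate sharply under slight misspecification. We allow the decoder to repair the misspecification in any way, and determine the loss that remains.

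**Paper Organization.** Section II gives the model and Section III a motivating case. Section IV describes our schemes and Section V states the results. The proofs are in the appendices.

## II. Model and Notation

**MAB Framework.** There are $k\ge2$ arms, and the noise level is normalized to one. A variable $\xi$ is $v$-subgaussian if $\mathbb E e^{\lambda\xi}\le e^{v\lambda^2/2}$ for all $\lambda$. An *environment* with means $\mu\in\mathbb R^k$ draws the reward $r_t$ of arm $A_t$ so that $r_t-\mu_{A_t}$ is $1$-subgaussian given $A_t$ and the past. An *instance* is an environment in which each arm has a fixed reward distribution. The Gaussian instance $\mathcal N_\mu$ has arms $N(\mu_i,1)$.

Let $\Delta_i=\max_j\mu_j-\mu_i$ and $\Delta=\max_i\Delta_i$. The regret of an algorithm $\Lambda$ in an environment $\nu$ is $R_n(\Lambda,\nu)=\mathbb E\sum_{t\le n}\Delta_{A_t}$. Its best regret bound at $\mu$ is
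$$U_n(\Lambda,\mu)=\sup\{R_n(\Lambda,\nu):\nu\text{ has means }\mu\}.$$
Horizon-free UCB [14], [15] satisfies
$$U_n\le C\sum_{\Delta_i>0}\Big(\Delta_i+\frac{\ln n}{\Delta_i}\Big),\qquad U_n\le C\big(\sqrt{kn\ln n}+k\Delta\big).\tag{1}$$
The usual proofs apply because they use only tail bounds for the sum of the first $j$ rewards of an arm, and these hold in every environment.

*Notation.* We write $\log=\log_2$. The positive constants $C,c$ may change from line to line. If $\xi\in\mathbb R^k$ satisfies $\mathbb Ee^{\langle g,\xi\rangle}\le e^{|g|^2/2}$ for all $g$, then for $0\le y<1$,
$$\mathbb E\,e^{\langle g,\xi\rangle+y|\xi|^2/2}\le(1-y)^{-k/2}e^{|g|^2/(2(1-y))}.\tag{2}$$
To see this, write $e^{y|\xi|^2/2}=\mathbb E_Ge^{\sqrt y\langle G,\xi\rangle}$ with $G$ standard Gaussian.

**System Setup.** We call a compression layer a *wrapper*. In round $t$:

1. The algorithm requests an arm $A_t$.
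2. The learner sends a new agent an encoder, which is a possibly randomized map from $\mathbb R$ to a prefix-free set of binary words.
3. The agent pulls $A_t$ once and returns the codeword $W_t$ of $r_t$.
4. The learner passes a number $\hat r_t$ to the algorithm.

Steps 2 and 4 may use a random seed and all requests and codewords so far. The wrapper knows neither the algorithm nor the instance. We denote the regret under a wrapper $Q$ by $R_n^Q(\Lambda,\nu)$. QuBan with arm-wise averages is a wrapper, with or without rescaling.

**Performance Metrics.** Let $B_t=|W_t|$ and $\bar B(n)=\frac1n\sum_{t\le n}B_t$. We use the two criteria analyzed in [1].

- A wrapper for horizon $n$ has *budget* $B$ on a class of instances if $\mathbb E\bar B(n)\le B$ for every algorithm and every instance in the class with means in $[-n,n]^k$.
- A horizon-free wrapper has *rate* $B$ on a class if $\limsup_n\bar B(n)\le B$ almost surely for every algorithm and every instance in the class.

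**Quantization.** Let $X\sim N(0,1)$. A quantizer consists of an independent seed $S$, which selects an encoder, and the resulting codeword $W$ of $X$. Define
$$D(B)=\inf\{\mathbb E\operatorname{Var}(X\mid W,S):\ \mathbb E|W|\le B\},\qquad \kappa(B)=\frac12\Big(\frac1{\sqrt{1-D(B)}}-1\Big)^2 .$$
We allow the code whose only word is empty. By time sharing, $D$ is convex and nonincreasing, hence continuous on $(0,\infty)$. Sending the sign gives $D(1)\le1-2/\pi$, so $D(B)<1$ for $B>0$. Shannon's rate-distortion bound and the code below give
$$4^{-B}\le D(B)\le C4^{-B}.\tag{3}$$

**Stochastic Quantization (SQ).** For $0<\delta\le1$, $\mathrm{SQ}_\delta$ rounds $r$ without bias to one of its two neighbors $Y$ in $2\delta\mathbb Z$. Given $r$, the error is $\delta^2$-subgaussian by Hoeffding's lemma.

To encode $Y$ with center $z$ and range $L\ge1$, put $K=Y/(2\delta)-\lfloor z/(2\delta)\rfloor$. Send the sign of $K$, the $\lceil\log(L/\delta)\rceil$ lowest bits of $|K|$, and the remaining quotient in unary. The length is at most
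$$\log(L/\delta)+4+|Y-z|/(2L).\tag{4}$$
The center affects the codeword but not the law of $Y$. This is the rounding trick of [1].

## III. A Case Where a Few Bits Are Sufficient

Suppose that the wrapper knew $\mu$. It could obtain $Y$ from $\mathrm{SQ}_1$ and pass on $\mu_i+(Y-\mu_i)/\sqrt2$. The algorithm would then face an environment with means $\mu$, and its regret would be at most $U_n(\Lambda,\mu)$.

The proof in [1] shrinks toward zero instead of toward $\mu_i$, which moves the means. The natural repair is to shrink toward an estimate of $\mu_i$. This leaves a bias of order $4^{-B}/\sqrt j$ at the $j$th pull. Our upper bounds hide this bias in added noise. Our lower bounds show that a discrepancy of this size cannot be avoided.

## IV. Wrappers That Keep the Means

Our wrappers treat the arms separately. In the analysis we may therefore generate each arm's sequence of outputs in advance and let the algorithm read it in order.

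### A. The Shrinkage Wrapper

Fix $n\ge3$ and $\epsilon\in(0,1]$. Set
$$\delta_1^2=\epsilon/n^3,\qquad\delta_j^2=\epsilon(j-1)/n\quad(2\le j\le n),\qquad s_j=\sqrt{1+2\delta_j^2}.$$
Before play, the learner draws a standard Gaussian array $(G_{ij})\in\mathbb R^{k\times n}$, conditioned on an event of probability at least $1/2$ that is specified in App. B. At the $j$th pull of arm $i$:

1. The learner computes the average $c_{ij}$ of $Y_{i1},\dots,Y_{i,j-1}$, with $c_{i1}=0$.
2. The agent sends $Y_{ij}$ using $\mathrm{SQ}_{\delta_j}$ with center $c_{ij}$. The range is $n$ if $j=1$ and $1$ otherwise.
3. The learner passes on $c_{ij}+(Y_{ij}+\delta_jG_{ij}-c_{ij})/s_j$.

Early pulls are quantized more finely because the center is still inaccurate. Each codeword that helps to locate the center also delivers a reward, so no pulls are added.

### B. Block Wrappers

To reach exact constants we use near-optimal quantizers, whose outputs need not resemble rewards. Split the pulls of arm $i$ into consecutive blocks of lengths $N_b$. Before block $b$ begins, the learner computes a number $\bar r_b$ from earlier blocks and draws standard Gaussians $G_1,\dots,G_{N_b}$ with average $\bar G$. At the $j$th pull of the block it passes on $\bar r_b+G_j-\bar G$.

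In $\mathcal N_\mu$, the deviations from a block average are independent of that average and have exactly this law. Let $Z$ collect the normalized averages $Z_b=\sqrt{N_b}(\bar r_b-\mu_i)$ over all arms and over enough blocks to cover $n$ pulls. Then there is a function $F$, depending on $\Lambda,\mu,n$ and taking values in $[0,n\Delta]$, such that
$$R_n^Q=\mathbb EF(Z),\qquad R_n(\Lambda,\mathcal N_\mu)=\int F\,d\Gamma,\tag{5}$$
where $\Gamma$ is the standard Gaussian law. It remains to make the law of $Z$ close to $\Gamma$.

## V. Main Results

Our first result covers all subgaussian instances. Its proof is in App. B.

**Theorem 1.** *Let $u=k\epsilon\ln n$. On the class of all instances, the shrinkage wrapper has budget*
$$\tfrac12\log\frac{\ln n}{u}+\log k+C\Big(1+\frac{k\log n}n\Big),$$
*where $C$ is universal. For every algorithm $\Lambda$ and every instance $\nu$ with means $\mu\in[-n,n]^k$,*
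$$R_n^Q(\Lambda,\nu)\le e^{10(u+u^{1/3})}\,U_n(\Lambda,\mu)+5\Delta .$$

The next two results use block wrappers. They are proved in Apps. C and D.

**Theorem 2.** *Fix $k$ and $B>0$. There are wrappers with budget $B$ on Gaussian instances such that, uniformly over $\Lambda$ and $\mu\in[-n,n]^k$,*
$$R_n^Q(\Lambda,\mathcal N_\mu)\le n^{D(B)+o(1)}\big(R_n(\Lambda,\mathcal N_\mu)+\Delta\big).$$

**Theorem 3.** *Fix $k$, $B>0$ and $\beta\in[0,1)$.*

1. *If $\beta<1-k\kappa(B)$, there is a wrapper of rate $B$ on Gaussian instances for which $R_n(\Lambda,\mathcal N_\mu)=O(n^\beta)$ implies $R_n^Q(\Lambda,\mathcal N_\mu)=o(n)$.*
2. *There is a wrapper of rate $\frac14\log\frac k{1-\beta}+5$ on all instances for which $U_n(\Lambda,\mu)=O(n^\beta)$ implies $R_n^Q(\Lambda,\nu)=o(n)$ on every instance $\nu$ with means $\mu$.*

### A. Lower Bounds

The lower bounds constrain the wrapper only on Gaussian instances. They are proved in Apps. E and F.

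**Theorem 4.** *Fix $k$. For each $n$, let $Q$ be a wrapper with budget $B$ on Gaussian instances.*

1. *If $B>0$ is fixed, there are algorithms $\Lambda_n$ and means $\mu_n\in[-2,2]^k$ with*
$$U_n(\Lambda_n,\mu_n)=O(\ln n),\qquad R_n^Q(\Lambda_n,\mathcal N_{\mu_n})\ge n^{D(B)-o(1)}.$$
*Moreover, $U_n(\Lambda_n,\mu)=o(n)$ uniformly over $\mu\in[-2,2]^k$.*
2. *Let $\rho\ge2$ and $n\ge n_0(k)$. If $R_n^Q(\Lambda,\mathcal N_\mu)\le\rho\,U_n(\Lambda,\mu)+5\Delta$ for all $\Lambda$ and all $\mu\in[-2,2]^k$, then*
$$B\ge\tfrac12\log\frac{\ln n}{\ln\rho}-3 .$$

Call a horizon-free wrapper *consistent* if, under round-robin play on any Gaussian instance, the average output of each arm converges almost surely to its mean. QuBan without rescaling is consistent.

**Theorem 5.** *Let $Q$ have rate $B>0$ on Gaussian instances, and let $\beta\in[0,1)$ satisfy $\beta>1-k\kappa(B)$. For Lebesgue-almost every $\mu$ there is a horizon-free algorithm $\Lambda$ with*
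$$U_n(\Lambda,\mu)=O(n^\beta+\ln n),\qquad\liminf_{n\to\infty}R_n^Q(\Lambda,\mathcal N_\mu)/n>0 .$$
*If $Q$ is consistent, $\Lambda$ can be chosen so that also $U_n(\Lambda,\mu')=O(\ln n)$ for every $\mu'\ne\mu$.*

### B. Application to Black-Box Compression

**Corollary 1.** *Fix $k$.*

1. *With budget $B>0$ on Gaussian instances, the smallest $\rho$ for which a wrapper can guarantee $R_n^Q\le\rho(R_n+\Delta)$ is $n^{D(B)+o(1)}$. The same holds with $U_n$ in place of $R_n$.*
2. *For $2\le\rho\le n$ and large $n$, the least budget that guarantees $R_n^Q\le\rho U_n+5\Delta$ on all instances with means in $[-n,n]^k$ is $\frac12\log(\ln n/\ln\rho)+O_k(1)$.*
3. *The least rate with the property in Theorem 3(2) lies between $\frac14\log\frac k{1-\beta}-\frac34$ and $\frac14\log\frac k{1-\beta}+5$.*

*Proof.* Part 1 combines Theorems 2 and 4(1). Part 2 combines Theorem 4(2) with Theorem 1 at $u=c\ln\rho$, for a small universal $c$. Part 3 combines Theorems 3(2) and 5 with $\kappa(B)\ge D(B)^2/8\ge16^{-B}/8$. ∎

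**Remark 1.** The rescaling in [1] cannot be removed. Since $\kappa(B)>0$, every consistent finite-rate wrapper causes linear regret for some algorithm that has sublinear regret in *every* environment. If $k>8\cdot16^B$, that algorithm can have logarithmic regret in every environment.

**Remark 2.** The algorithms in the lower bounds are tailored to particular means, so there is no conflict with the uniform bounds of [1]. The lower bounds also use the wrapper interface, and do not cover schemes that insert extra pulls or retune the algorithm. Finally, the exponents are small at practical rates: at $3.4$ bits, (3) gives $D\ge0.0089$.

## VI. Conclusion and Future Work

A few bits preserve regret bounds that are uniform in the means. Preserving the bound at the true means takes $\frac12\log\log n+O(1)$ bits, and with a constant budget the loss on Gaussian instances is polynomial with exponent $D(B)$. We leave open the exact exponents for the whole subgaussian class, the boundary case $\beta=1-k\kappa(B)$, and the extension to linear bandits.

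## Appendix A. Two Facts About Quantizers

**Lemma 1.** *Given a quantizer $(S,W)$, let $W'$ be $W$ cut to at most $M$ bits. Then $(S,W')$ is a quantizer, and*
$$\mathbb E\operatorname{Var}(X\mid W',S)\le\mathbb E\operatorname{Var}(X\mid W,S)+\sqrt{3\,\mathbb E|W'|/M}.$$

*Proof.* The cut words are prefix-free, and $(S,W')$ reveals whether a cut occurred. Estimate $X$ by $\mathbb E[X\mid W,S]$ if it did not, and by $0$ if it did. The extra error is at most $\mathbb E[X^2;|W|>M]\le\sqrt{3\,\mathbb P(|W|>M)}$. Finally, $\mathbb P(|W|>M)\le\mathbb E|W'|/M$. ∎

**Lemma 2.** *Let $B>0$ and $v>1/(1-D(B))$. There are constants $v_0\in[1,v)$, $B'<B$, $M$ and $d_0>0$, and a protocol that turns $N$ rewards from $N(\mu,1)$ into an estimate $\tilde\mu$ with finite variance, with the following properties.*

*(a) The first $\lceil N^{2/3}\rceil$ rewards, called pilots, use a fixed code of expected length $O(1+\log(1+|\mu|))$. They give a center $z$ such that $z-\mu$ is $2N^{-2/3}$-subgaussian. Every other codeword has at most $M$ bits, and has conditional expected length at most $B'$ when $|z-\mu|\le d_0$.*

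*(b) $\sqrt N(\tilde\mu-\mu)\to N(0,v_0)$ in distribution and in second moment.*

*(c) Uniformly in $\mu$, $\mathbb P(\sqrt N|\tilde\mu-\mu|\ge y)\le Ce^{-y^2/(2v)}$ for $0\le y\le N^{1/40}$.*

*Proof.* Round the pilots stochastically to integers, send them with a sign bit and an Elias code, and let $z$ be their average.

By continuity of $D$ and Lemma 1, there is a quantizer with words of bounded length $M$ and expected length $B''<B$ such that $\zeta=\mathbb E[X\mid W,S]$ has $\mathbb E\zeta^2=\mathbb EX\zeta>1/v$. Clip $\zeta$ at a large level, recenter it and rescale it. This gives a bounded function $\psi(W,S)$ with
$$\mathbb E\psi=0,\qquad\mathbb EX\psi=1,\qquad v_0:=\mathbb E\psi^2\in[1,v).$$
Apply the quantizer to $r-z$ for each remaining reward, with fresh seeds. Let $\tilde\mu$ be $z$ plus the average of the values of $\psi$, where an empty average is zero.

Given $d=\mu-z$, the quantizer's input is $N(d,1)$. The expectation of a bounded function of $(W,S)$ has bounded first and second derivatives in $d$. Hence $\psi$ has mean $d+O(d^2)$ and variance $v_0+O(|d|)$, and the expected length is $B''+O(|d|)$. This proves (a).

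Given $z$, the error $\tilde\mu-\mu$ equals $O(d^2)$ plus an average of $N-\lceil N^{2/3}\rceil$ bounded, centered, i.i.d. variables. Since $N\,\mathbb Ed^4=O(N^{-1/3})$, the central limit theorem gives (b).

Outside an event of probability $2e^{-N^{1/15}/4}$ we have $|d|\le N^{-3/10}$. The bias is then $o(N^{-1/2})$, and Bernstein's inequality with $v_0<v$ gives (c). The exceptional probability is absorbed because $y^2\le N^{1/20}$. ∎

## Appendix B. Proof of Theorem 1

**Regret.** The variables $\xi_{ij}=Y_{ij}-\mu_i$ are independent and $(1+\delta_j^2)$-subgaussian, hence $2$-subgaussian. Put $a_j=(s_j-1)/\delta_j\le\delta_j$. The output at the $j$th pull of arm $i$ equals
$$\mu_i+\frac{\xi_{ij}+\delta_j(G_{ij}+h_{ij})}{s_j},\qquad h_{ij}=a_j(c_{ij}-\mu_i).\tag{6}$$
Let $F(\xi,G+h)\in[0,n\Delta]$ be the expected regret of $\Lambda$ on this array of outputs. If $G+h$ is replaced by an independent standard Gaussian array $G^*$, the entries of (6) become independent, with means $\mu_i$ and $1$-subgaussian noise. Therefore
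$$\mathbb EF(\xi,G^*)\le U_n(\Lambda,\mu).$$

Write $h=h^0+H\xi$, where $h^0$ contains the entries with $j=1$ and $H\xi$ those with $j\ge2$. The matrix $H$ does not depend on the instance, and
$$|h^0|^2\le k\epsilon,\qquad\|H\|_F^2=k\sum_{j=2}^n\frac{a_j^2}{j-1}\le k\epsilon .$$
Let $\gamma=\min\{1/2,u^{1/3}\}$. The learner conditions $G$ on the event $\{|H^\top G|^2\le k\epsilon/\gamma\}$, which has probability at least $1-\gamma$ by Markov's inequality. Then
$$\mathbb P\big(\langle G,H\xi\rangle>2\sqrt{u/\gamma}\big)\le\frac1n,\qquad\mathbb P\big(\langle G,h^0\rangle>\sqrt{2u}\big)\le\frac2n,\qquad\mathbb P\big(|H\xi|^2>8u\big)\le\frac{\sqrt2}n .$$
The first bound is a subgaussian tail bound given $G$. The second is a Gaussian tail bound divided by $1-\gamma$. For the third, (2) gives $\mathbb Ee^{\langle e,\xi\rangle^2/8}\le\sqrt2$ for every unit vector $e$. Jensen's inequality over the rows of $H$ then gives $\mathbb Ee^{|H\xi|^2/(8k\epsilon)}\le\sqrt2$.

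Hence, outside an event of probability $5/n$,
$$\langle G,h\rangle+|h|^2/2\le w:=3\sqrt{u/\gamma}+5u .$$
The left side is $\ln(\varphi(G)/\varphi(G+h))$, where $\varphi$ is the standard Gaussian density. For fixed $\xi$ the shift $h$ is constant, so a change of variables gives
$$R_n^Q\le\frac{e^w}{1-\gamma}\,\mathbb EF(\xi,G^*)+5\Delta .$$
The regret bound follows from $w+\ln\frac1{1-\gamma}\le w+2\gamma\le10(u+u^{1/3})$.

**Bits.** By (4), the first pull of an arm costs $\frac12\log(1/\epsilon)+O(\log n)$ bits in expectation. Pull $j\ge2$ costs at most
$$\tfrac12\log\frac1\epsilon+\tfrac12\log\frac n{j-1}+4+\frac{|\xi_{ij}|+|c_{ij}-\mu_i|}2 .$$
If arm $i$ is pulled $T_i$ times, then
$$\sum_i\sum_{j\le T_i}\log\frac nj\le\sum_iT_i\log\frac{en}{T_i}\le n\log(ek).$$
The event $\{j\le T_i\}$ is independent of $\xi_{ij}$, so the terms $|\xi_{ij}|$ have expected total at most $\sqrt2\,n$. By $|y|\le1+y^2$, the terms $|c_{ij}-\mu_i|$ have expected total at most $n+2k(1+\ln n)$. Thus $\mathbb E\bar B(n)\le\frac12\log(k/\epsilon)+C(1+k\log n/n)$, which is the stated budget. ∎

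## Appendix C. Proof of Theorem 2

Fix $v>1/(1-D(B))$ and $\eta\in(0,1/4)$. Constants may depend on $k,B,v,\eta$. Use blocks of lengths
$$N_0=\lceil n/\ln^2n\rceil,\qquad N_b=\lceil\eta^2(1+\eta)^{b-1}N_0\rceil\quad(b\ge1).$$
Then $d=O(\ln\ln n)$ blocks cover $n$ pulls.

Block $0$ is sent almost exactly. The agent identifies the cell of the grid $n^{-3}\mathbb Z$ that contains its reward, using an Elias code, and the learner outputs a uniform point of that cell. Each output is within $O(n^{-3})$ of $N(\mu_i,1)$ in total variation. At a total cost of $O(n^{-2})$ in probability, we treat these outputs as exactly Gaussian, so that (5) applies.

In each block $b\ge1$, run Lemma 2 to obtain $\tilde\mu_b$. With independent $\omega_b$ uniform on $[-1,1]$, set
$$\bar r_1=\bar r_0+\omega_1/\sqrt{N_1},\qquad\bar r_b=\tilde\mu_{b-1}+\omega_b/\sqrt{N_b}\quad(b\ge2),$$
where $\bar r_0$ is the average output of block $0$.

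**Bits.** Block $0$ and the pilots contain $O(n/\ln^2n)$ rewards, each costing $O(\log n)$ expected bits. With probability $1-o(1)$, all centers are within $d_0$ of the means. Hence $\mathbb E\bar B(n)\le B'+o(1)\le B$ for large $n$.

**Regret.** Put $w=(1+2\eta)v$. For each arm, the pair $(Z_0,Z_1)$ and the variables $Z_2,Z_3,\dots$ are independent.

Since $Z_1=\sqrt{N_1/N_0}\,Z_0+\omega_1$, we have $Z_0^2+Z_1^2\le(1+2\eta)Z_0^2+2$ for large $n$. The pair therefore has density at most $Ce^{-(z_0^2+z_1^2)/(2w)}$.

For $b\ge2$, discard the event $\sqrt{N_{b-1}}|\tilde\mu_{b-1}-\mu_i|>N_{b-1}^{1/40}$. By Lemma 2(c), these events have total probability $o(n^{-2})$. What remains of the density of $Z_b$ at $z$ is at most
$$C\exp\Big(-\frac{(|z|-1)_+^2}{2vN_b/N_{b-1}}\Big)\le Ce^{-z^2/(2w)}.$$

So, apart from mass $O(n^{-2})$, the law of $Z$ has density at most
$$L(z)=C^{kd}e^{(1-1/w)|z|^2/2}$$
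with respect to $\Gamma$. For $1-1/w<\alpha<1$, the $L^{1/\alpha}(\Gamma)$ norm of $L$ is at most $C_\alpha^{kd}=(\ln n)^{O(1)}$. Hölder's inequality, (5) and $0\le F\le n\Delta$ give
$$R_n^Q\le(\ln n)^{O(1)}(n\Delta)^\alpha R_n^{1-\alpha}+O(\Delta/n)\le n^{\alpha+o(1)}(R_n+\Delta).$$
The parameters can be chosen so that $\alpha$ is arbitrarily close to $D(B)$. Letting them vary slowly enough with $n$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

Use blocks of lengths $N_b=\lceil(1+\eta)^b\rceil$, $b\ge1$. We first prove the following claim.

*Suppose that the blocks provide independent estimates $\tilde\mu_b$ of finite variance, and that $\sqrt{N_b}(\tilde\mu_b-\mu_i)\to N(0,v_0)$ in distribution and in second moment, for a known $v_0\ge1$. If $\frac k2(\sqrt{v_0}-1)^2<1-\beta$ and $\eta$ is small enough, then there is a block wrapper for which $R_n(\Lambda,\mathcal N_\mu)=O(n^\beta)$ implies $R_n^Q=o(n)$.*

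**The wrapper.** Choose $\eta$, then $s>\sqrt{(1+\eta)v_0}$ and $\gamma>0$, so that
$$K:=\frac{k(s-1)^2}2\cdot\frac\eta{\ln(1+\eta)}<1-\beta-3\gamma .$$
Let $\tau^2=s^2-(1+\eta)v_0$ and $\tilde\mu_0=0$. With fresh standard Gaussians $G'_b$, put
$$Y_b=\tilde\mu_{b-1}+\frac{\tau G'_b}{\sqrt{N_b}},\qquad\bar r_b=c_b+\frac{Y_b-c_b}s .$$
Here $c_1=Y_1$, and for $b\ge2$ we take $c_b=T_b^{-1}\sum_{l<b}N_lY_l$ with $T_b=\sum_{l<b}N_l$.

**The inputs are nearly Gaussian.** Let $\xi_b=\sqrt{N_b}(Y_b-\mu_i)/s$. For any coupling of two variables $V,V'$, convexity of relative entropy gives
$$\mathrm{KL}(V+\tau G\,\|\,V'+\tau G)\le\mathbb E(V-V')^2/(2\tau^2).$$
Take $V=\sqrt{N_b}(\tilde\mu_{b-1}-\mu_i)$ and $V'\sim N(0,(1+\eta)v_0)$. Convergence in distribution and in second moment provides couplings for which the right side tends to zero. Hence $\mathrm{KL}(\xi_b\|N(0,1))$ is finite and tends to zero.

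The number of blocks needed to cover $n$ pulls is $d\sim\ln n/\ln(1+\eta)$. By independence, the vector $\xi\in\mathbb R^{kd}$ satisfies
$$\mathrm{KL}(\xi\,\|\,\Gamma)=o(\ln n).\tag{7}$$

**The cost of shrinkage.** For each arm, $Z_1=s\xi_1$ and
$$Z_b=\xi_b+(s-1)\sum_{l<b}\frac{\sqrt{N_bN_l}}{T_b}\,\xi_l\qquad(b\ge2).$$
Thus $Z=(I+A)\xi$ with $\det(I+A)=s^k\ge1$ and $\operatorname{tr}A=O(1)$. The entries of $A$ decay geometrically away from the diagonal, so its operator norm is bounded. Since $N_b/T_b\to\eta$, we also have $\|A\|_F^2\sim kd(s-1)^2\eta$.

Let $\Phi(x)=(|(I+A)x|^2-|x|^2)/2$. Under $\Gamma$ it has mean $(K+o(1))\ln n$. It is a quadratic form with $O(\ln n)$ bounded eigenvalues, so Bernstein's inequality gives $\Gamma\{\Phi>(K+\gamma)\ln n\}\le n^{-c}$ for large $n$. By a change of variables, every Borel set $E$ satisfies
$$\Gamma\{x:(I+A)x\in E\}\le n^{-c}+n^{K+\gamma}\,\Gamma(E).\tag{8}$$

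Take $E=\{F>n^{1-\gamma}\}$. By (5) and Markov's inequality, $\Gamma(E)=O(n^{\beta-1+\gamma})$, so the right side of (8) is polynomially small. For any law $P$ and event $E'$ we have $P(E')\ln(1/\Gamma(E'))\le\mathrm{KL}(P\|\Gamma)+\ln2$. Together with (7), this gives $\mathbb P(Z\in E)\to0$. Hence $R_n^Q\le n^{1-\gamma}+n\Delta\,\mathbb P(Z\in E)=o(n)$, which proves the claim.

**Part 1.** Use Lemma 2 with $v$ close to $1/(1-D(B))$. It remains to check the rate. Among the first $j$ pulls of an arm there are $O(j^{2/3})$ pilots. Their lengths are i.i.d. with finite mean, so they cost $o(j)$ bits almost surely. By Borel–Cantelli, only finitely many centers are off by more than $d_0$. The other lengths are bounded, and eventually have conditional mean at most $B'$. The martingale strong law now gives rate $B$.

**Part 2.** Let $\delta^4=(1-\beta)/k$. Send every reward with $\mathrm{SQ}_\delta$, range $1$, and the arm's running average as center. The quantized rewards of an arm are i.i.d. with variance at most $v_0:=1+\delta^2$. By (4) and the strong law, the rate is at most $\log(1/\delta)+5$.

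Let $\hat v_b$ be their empirical variance in block $b$. Define $\tilde\mu_b$ as their block average plus fresh Gaussian noise of variance $(v_0-\hat v_b)_+/N_b$. The central limit theorem and bounded convergence give the convergence required in the claim. Finally, $\frac k2(\sqrt{v_0}-1)^2\le k\delta^4/8<1-\beta$ and $R_n(\Lambda,\mathcal N_\mu)\le U_n(\Lambda,\mu)$. ∎

## Appendix E. Proof of Theorem 4

The *transcript* consists of the seeds of the learner and the algorithm, the arms, and the codewords.

**Lemma 3.** *Run an algorithm and a wrapper for $m$ rounds. Let $P_0$ and $P_\pm$ be the laws of the transcript on $\mathcal N_\theta$ and $\mathcal N_{\theta\pm h\mathbf 1}$, where $0<h\le1$. Let $\ell_\pm=\ln(dP_0/dP_\pm)$. If $\mathbb E_0\bar B(m)\le b$, then*
$$\mathbb E_0(\ell_++\ell_-)\le mh^2(1-D(b))+Cmh^4,\qquad\mathbb E_0|\ell_+-\ell_-|\le2h\sqrt m+Cmh^3 .$$

*Proof.* Work under $P_0$, and let $\mathbb E_t$ condition on the transcript through $W_t$. Put
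$$\xi_t=r_t-\theta_{A_t},\quad\zeta_t=\mathbb E_t\xi_t,\quad\eta_t=\xi_t-\zeta_t,\quad V_t=\mathbb E_t\eta_t^2,\quad g_t^\pm=\mathbb E_te^{\pm h\eta_t}\ge1 .$$
Round $t$ contributes the factor $\mathbb E_te^{\pm h\xi_t-h^2/2}$ to $dP_\pm/dP_0$. Hence
$$\ell_\pm=\sum_{t\le m}\big(h^2/2\mp h\zeta_t-\ln g_t^\pm\big).$$

If $\eta_t'$ is a conditionally independent copy of $\eta_t$, then $g_t^+g_t^-=\mathbb E_t\cosh(h(\eta_t-\eta_t'))\ge1+h^2V_t$. A uniformly random round, together with its past, is a valid seed for a quantizer. So $\sum_t\mathbb EV_t\ge mD(b)$. The first bound follows from $\ln(1+y)\ge y-y^2/2$ and $\mathbb EV_t^2\le3$.

The $\zeta_t$ are martingale differences with variance at most one, so $\mathbb E|\sum_t\zeta_t|\le\sqrt m$. Also,
$$|\ln g_t^+-\ln g_t^-|\le|g_t^+-g_t^-|=2\big|\mathbb E_t[\sinh(h\eta_t)-h\eta_t]\big|\le Ch^3\,\mathbb E_te^{2|\eta_t|}.$$
Since $\mathbb Ee^{2|\eta_t|}\le\mathbb Ee^{4|\xi_t|}\le C$, the second bound follows. ∎

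**Two algorithms.** Let $n'=\lceil n/\ln n\rceil$, $m=n-n'$ and $b=nB/m$. For $x>0$ to be chosen, set
$$\theta=(0,-1,\dots,-1),\qquad h=x/\sqrt m,\qquad\mu^\pm=\theta\pm h\mathbf 1 .$$
Fix $f:\mathbb R\to[0,n']$. The algorithms $\Lambda^\pm$ both run UCB for $m$ rounds and compute
$$z=m^{-1/2}\sum_{t\le m}(\hat r_t-\theta_{A_t}).$$
Then $\Lambda^\pm$ plays arm $2$ for $\lceil f(\mp z)\rceil$ rounds and arm $1$ for the rest. By (1), both have regret $O(n/\ln n)$ uniformly over means in $[-2,2]^k$.

Without a wrapper, in any environment with means $\mu^\pm$, we have $\mp z=G-x$ for a $1$-subgaussian variable $G$. Hence
$$U_n(\Lambda^\pm,\mu^\pm)\le Ck\ln n+\sup_G\mathbb Ef(G-x).\tag{9}$$
With the wrapper, Lemma 3 applies to the first $m$ rounds, and
$$\Sigma:=\sum_\pm R_n^Q(\Lambda^\pm,\mathcal N_{\mu^\pm})\ge\mathbb E_0\big[e^{-\ell_-}f(z)+e^{-\ell_+}f(-z)\big].\tag{10}$$

**Part 1.** Take $x^2=2\ln n$ and $f(z)=n'\mathbf 1\{z\ge0\}$. The supremum in (9) is at most $n'e^{-x^2/2}\le1$, so $U_n(\Lambda^\pm,\mu^\pm)=O(\ln n)$. By (10), Jensen's inequality and Lemma 3,
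$$\Sigma\ge n'\,\mathbb E_0e^{-\max(\ell_+,\ell_-)}\ge n'\exp\big(-(1-D(b))\ln n-x-o(1)\big)=n^{D(B)-o(1)}.$$
The last step uses $b\to B$ and the continuity of $D$. One of the two algorithms has regret at least $\Sigma/2$.

**Part 2.** The loss $e^{-x}$ above is too large when $\rho$ is constant. We avoid it with a smooth penalty. Take
$$x^2=\tfrac14\ln n,\qquad f(z)=\exp\big(x^2+x\operatorname{clip}(z)\big),$$
where $\operatorname{clip}$ projects onto $[-x,x]$. Then $f\le\sqrt n\le n'$ and $f(G-x)\le1+e^{xG}$. So (9) gives $U_n(\Lambda^\pm,\mu^\pm)\le2n^{1/8}$ for large $n$.

Since $f(z)f(-z)=e^{2x^2}$, the AM–GM inequality, Jensen's inequality and Lemma 3 give
$$\Sigma\ge2e^{x^2}\,\mathbb E_0e^{-(\ell_++\ell_-)/2}\ge2e^{(1+D(b))x^2/2-o(1)}\ge n^{(1+D(b))/8}.$$
The assumed guarantee gives $\Sigma\le4\rho n^{1/8}+10\le5\rho n^{1/8}$. Therefore $D(b)\ln n\le8\ln(5\rho)\le32\ln\rho$. By (3),
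$$b\ge\tfrac12\log(\ln n/\ln\rho)-\tfrac52 .$$
The right side is at most $O(\log\log n)$, and $B=b(1-O(1/\ln n))$. The claim follows. ∎

## Appendix F. Proof of Theorem 5

A *cycle* of round-robin play pulls each arm once. We first show that estimation errors must accumulate on almost every sample path.

**Lemma 4.** *Run round-robin on $\mathcal N_\mu$ through a wrapper of rate $B$. Let $m_j\in\mathbb R^k$ be any function of the transcript of the first $j$ cycles. For almost every $\mu$, almost surely,*
$$\liminf_{J\to\infty}\frac1{\ln J}\sum_{j\le J}|m_j-\mu|^2\ge\frac k{1-D(B)} .$$

*Proof.* Draw $\mu$ from the standard Gaussian law on $\mathbb R^k$. By Fubini's theorem, it suffices to prove the bound almost surely under the joint law. Fix $I>1-D(B)$.

*Step 1: the information in the transcript.* Let $V_t$ be the variance of $r_t$ given $\mu$ and the transcript through $W_t$. By convexity there is $\gamma\ge0$ with $D(b)\ge D(B)-\gamma(b-B)$ for all $b\ge0$. Fix $\eta>0$ and an integer $M\ge3/\eta^2$. Condition on $\mu$ and the past, and let $b_t$ be the conditional mean of $\min(B_t,M)$. By Lemma 1, the conditional mean of $V_t$ is at least $D(b_t)-\eta(1+b_t)$.

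The nonnegative variables $V_t+(\gamma+\eta)\min(B_t,M)$ therefore have conditional mean at least $D(B)+\gamma B-\eta$, and bounded conditional second moment. Chernoff's method, with $e^{-y}\le1-y+y^2/2$, shows that the sum of the first $jk$ of them is at least $jk(D(B)+\gamma B-2\eta)$ with probability at least $1-e^{-cj}$.

For a constant $K$, define
$$\Omega_j=\Big\{\sum_{t\le ik}B_t\le(B+\eta)ik+K\ \text{ for all }i\le j\Big\}.$$
This event depends only on the transcript. The rate assumption gives $\mathbb P(\Omega_\infty)\to1$ as $K\to\infty$. If $\eta$ is small enough, the preceding bound shows that for all large $j$,
$$\mathbb P\Big(\Omega_j\cap\Big\{\sum_{t\le jk}(1-V_t)>jkI\Big\}\Big)\le e^{-cj}.\tag{11}$$

*Step 2: a reweighted van Trees inequality.* Take $\lambda>0$ so small that $p:=\lambda k/(I+4\lambda)<1$. Put $e_j=\mu-m_j$ and
$$\omega_j=\mathbf 1_{\Omega_j}\,e^{-\lambda\sum_{i<j}|e_i|^2},\qquad z_j=\mathbb E\omega_j,\qquad d_j=\mathbb E\big[\omega_j(1-e^{-\lambda|e_j|^2})\big].$$
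Then $z_{j+1}\le z_j-d_j$.

Fix a possible transcript in $\Omega_j$. Let $f(\mu)$ be the product of the prior density, the likelihood of the codewords, and $\omega_j$. Each likelihood factor is the Gaussian convolution of a $[0,1]$-valued function, and its logarithm has second derivative $V_t-1$. So $f$ is positive and smooth, it decays rapidly together with its derivatives, and its Laplacian satisfies
$$-\nabla^2\ln f=k+\sum_{t\le jk}(1-V_t)+2\lambda k(j-1).$$
Since $\int\nabla^2f=0$, we have $\int f|\nabla\ln f|^2=-\int f\,\nabla^2\ln f$. Average over transcripts and use (11). If $j$ is large and $z_j\ge1/j$, this gives
$$\mathbb E\big[\omega_j|\nabla\ln f|^2\big]\le z_j\big(k+jk(I+2\lambda)\big)+jke^{-cj}\le z_j\,jk(I+3\lambda).\tag{12}$$

Consider the vector field $\phi(\mu)=e_j\,e^{-\lambda|e_j|^2/2}$, and let $g=1-e^{-\lambda|e_j|^2}$. The inequality $ye^{-y/2}\le1-e^{-y}$ gives
$$|\phi|^2\le g/\lambda,\qquad\operatorname{div}\phi\ge k-(k+1)g .$$
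Apply $\int f\operatorname{div}\phi=-\int f\langle\phi,\nabla\ln f\rangle$, average over transcripts, and use Cauchy–Schwarz with (12). We obtain
$$k-(k+1)\frac{d_j}{z_j}\le\sqrt{\frac{d_j}{z_j}\cdot\frac{jk(I+3\lambda)}\lambda}.$$
For large $j$ this forces $d_j/z_j\ge p/j$. Thus every large $j$ satisfies either $z_j<1/j$ or $z_{j+1}\le(1-p/j)z_j$. Since $z_j$ is nonincreasing and $p<1$, induction gives $z_j\le Cj^{-p}$.

*Step 3: conclusion.* By Markov's inequality,
$$\mathbb P\Big(\Omega_\infty\cap\Big\{\sum_{i<j}|e_i|^2\le\frac{k\ln j}{I+5\lambda}\Big\}\Big)\le z_j\,j^{\lambda k/(I+5\lambda)}\le Cj^{-c}.$$
Apply Borel–Cantelli along $j=2^l$ and use the monotonicity of the sum. On $\Omega_\infty$, the lower limit is then almost surely at least $k/(I+5\lambda)$. Let $K\to\infty$, $\lambda\downarrow0$ and $I\downarrow1-D(B)$. ∎

We next give an estimator whose errors on uncompressed rewards rarely accumulate this fast.

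**The statistic.** Let $s=(1-D(B))^{-1/2}$ and $a=1-1/s$. Fix $\eta\in(0,a)$. Put $y_j=(s-1)/j$, and choose $j_0$ so that $y_j\le1/2$ and $a^2/(1-y_j)\le a^2+\eta$ for $j>j_0$. Let $x_j\in\mathbb R^k$ contain the values that the algorithm sees in cycle $j$. Define
$$m_j=0\quad(j\le j_0),\qquad m_j=\frac{j\,m_{j-1}+s\,x_j}{j+s}\quad(j>j_0).$$
Now write $e_j=m_j-\mu$, $\xi_j=x_j-\mu$ and $S_J=\sum_{j_0<j\le J}|e_j|^2$. Squaring $(j+s)e_j=je_{j-1}+s\xi_j$ and dividing by $j$ gives
$$2s\langle e_{j-1},\xi_j\rangle+\frac{s^2}j|\xi_j|^2\ge(j+2s)|e_j|^2-j|e_{j-1}|^2 .$$
The right sides sum to at least $(2s-1)S_J-(j_0+1)|\mu|^2$. Multiplying by $a/(2s)$, we get
$$\sum_{j_0<j\le J}\Big(a\langle e_{j-1},\xi_j\rangle+\frac{y_j}2|\xi_j|^2\Big)\ge\frac{a+a^2}2S_J-C.\tag{13}$$

**Without the wrapper.** In any environment with means $\mu$, inequality (2) applies to $\xi_j$ given the earlier cycles. Use it successively with $g=ae_{j-1}$ and $y=y_j$:
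$$\mathbb E\exp\sum_{j_0<j\le J}\Big(a\langle e_{j-1},\xi_j\rangle+\frac{y_j}2|\xi_j|^2-\frac{a^2+\eta}2|e_{j-1}|^2\Big)\le\prod_{j_0<j\le J}(1-y_j)^{-k/2}\le CJ^{k(s-1)/2}.$$
By (13), it follows that $\mathbb Ee^{(a-\eta)S_J/2}\le CJ^{k(s-1)/2}$. Hence, for every constant $K$,
$$\mathbb P\big(S_J\ge k(s^2-\eta)\ln J-K\big)\le C_KJ^{-q},\qquad q=\frac k2\big((a-\eta)(s^2-\eta)-(s-1)\big).\tag{14}$$
As $\eta\to0$, $q$ tends to $\frac k2(s-1)^2=k\kappa(B)$. Fix $\eta$ so that $q>1-\beta$.

**The algorithm.** The estimator $m_j$ does not depend on $\mu$. Take any $\mu$ with distinct coordinates for which Lemma 4 holds for this estimator. Let $\Lambda$ play round-robin until the first cycle $J$ with
$$S_J<k(s^2-\eta)\ln J-K,$$
and then start UCB afresh. By (14) and (1),
$$U_n(\Lambda,\mu)=O\Big(\sum_{J\le n}J^{-q}+\ln n\Big)=O(n^\beta+\ln n).$$

Under the wrapper on $\mathcal N_\mu$, Lemma 4 shows that $\inf_J\big(S_J-k(s^2-\eta)\ln J\big)>-\infty$ almost surely along round-robin play. Choose $K$ so that $\Lambda$ never leaves round-robin with probability at least $3/4$. Its regret is then linear.

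**Consistent wrappers.** Let $\bar x_J$ be the average of $x_1,\dots,x_J$. If $Q$ is consistent, Egorov's theorem provides numbers $\varepsilon_J\to0$ such that, under the wrapper, $|\bar x_J-\mu|\le\varepsilon_J$ for all $J$ with probability at least $3/4$. Let $\Lambda$ also switch to UCB when this inequality fails.

The bound on $U_n(\Lambda,\mu)$ still holds, and under the wrapper $\Lambda$ stays in round-robin with probability at least $1/2$. In an environment with means $\mu'\ne\mu$, the probability of staying for $J$ cycles is at most $Ce^{-cJ}$. Therefore $U_n(\Lambda,\mu')=O(\ln n)$. ∎
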